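\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,algorithm}
\usepackage[margin=1.2in]{geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\va}{\mathbf a}
\newcommand{\vb}{\mathbf b}
\newcommand{\ve}{\mathbf e}
\newcommand{\vg}{\mathbf g}
\newcommand{\vh}{\mathbf h}
\newcommand{\vr}{\mathbf r}
\newcommand{\vs}{\mathbf s}
\newcommand{\vt}{\mathbf t}
\newcommand{\vv}{\mathbf v}
\newcommand{\vx}{\mathbf x}
\newcommand{\vy}{\mathbf y}
\newcommand{\vz}{\mathbf z}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cT}{\mathcal T}
\newcommand{\cX}{\mathcal X}
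\newcommand{\rate}{\mathfrak r}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\title[Affine phase retrieval without oversampling]{Affine Phase Retrieval without Oversampling via a Regularized Gauss-Newton Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper concerns the recovery of $\vx\in\C^n$ from $m$ intensities $|\va_j^*\vx+b_j|^2$, where the $\va_j$ are Gaussian and the reference $\vb$ is known. We prove that no oversampling is needed once the reference amplitudes exceed $\|\vx\|$ by a polylogarithmic factor. For every $m$ from $2n$ to $4n$, an iteratively regularized Gauss-Newton method, started at zero and run without resampling, reaches accuracy $\epsilon$ in $O(\log n+\log\log(1/\epsilon))$ steps with high probability. The number $2n$ cannot be lowered. We also determine how the reference protects against noise. Suppose $\|\vx\|\le R$, $|b_j|=\beta$, and the intensities carry Gaussian noise of standard deviation $\beta\nu$, with $2^{-m}R\le\nu\le R$. Then the minimax error is
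\[
\min\Big\{\sqrt{R\nu},\ \nu\sqrt{n/(m-2n+1)}\Big\}
\]
up to logarithmic factors, and the same iteration attains it.
\end{abstract}
\maketitle

\section{Introduction}

\subsection{Phase Retrieval and Affine Phase Retrieval}
An optical detector records the intensity of a wave and loses its phase. Phase retrieval is the task of reconstructing the signal from such data. In holography a known reference is added before detection \cite{holo}, and the data become
\begin{equation}\label{model}
y_j=|\va_j^*\vx+b_j|^2+w_j,\qquad j=1,\dots,m.
\end{equation}
Here $\vx\in\C^n$ is unknown, $\va_j\in\C^n$ and $\vb\in\C^m$ are known, and $w_j$ is noise. This is affine phase retrieval \cite{GSWX}.

For Gaussian $\va_j$ and a reference comparable to the signal, Huang and Xu \cite{HX} proved that the least-squares loss is strongly convex when $m\ge Cn\log n$. Gao \cite{Gao} proposed Newton and Gauss-Newton iterations started at zero, with a quadratic convergence guarantee that uses $Cn\log n$ fresh measurements at each step. For $\vb=\mathbf 0$, Gauss-Newton has been analyzed without resampling, using $Cn\log^3n$ Gaussian measurements \cite{Huang} or polylogarithmically many coded diffraction patterns \cite{HW}. Truncated gradient methods succeed with $Cn$ measurements \cite{CC}.

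\subsection{Targets and Motivations}
The experiments in \cite{Gao} raise two questions. Second-order methods succeed there with far fewer measurements than the theory asks for, so how few are enough? The error under noise falls as the reference grows, and \cite{Gao} leaves the analysis of this effect open. What is the best possible error?

There are $2n$ real unknowns. For a fixed signal, fewer than $2n$ intensities leave a continuum of solutions through $\vx$. With $2n$ intensities $\vx$ is an isolated solution, and $2n+1$ is the least number that makes it the only one (Lemma \ref{count}). Our target is a stable algorithm that works at these numbers.

Whether a minimal number of random intensities can be inverted stably and efficiently was asked, for the classical problem, in \cite{WGSC}. Specially designed minimal systems can be inverted by formulas \cite{Fink}. For real Gaussian measurements, lattice methods use $n+1$ samples \cite{AHSS,SZB}. They rely on the missing signs being discrete, and their guarantees allow only exponentially small noise. For complex Gaussian measurements with $\vb=\mathbf 0$, the numerically computed threshold of message passing is $m/n\approx2.027$ \cite{MLKZ}. Montanari and Subag \cite{MS} find zeros of nearly square systems of Gaussian polynomials, but no planted solution has to be identified there.

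The obstacle at $m=2n+O(1)$ is that the Jacobian has condition number of order $n$. A Newton--Kantorovich argument in the Euclidean norm therefore needs a reference larger than the signal by a power of $n$. We show that a power of $\log n$ is enough.

\subsection{Contributions}
Let $\|\vx\|\le R$, and measure the strength of the reference by
\[
\beta=\Big(\frac1m\sum_{j=1}^m|b_j|^{-2}\Big)^{-1/2}.
\]
For the constant reference $b_j=b$ of \cite{Gao}, this is $|b|$. When $\beta\ge R\log^{20}m$ and $2n\le m\le4n$, we prove the following.
\begin{itemize}
\item A regularized Gauss-Newton method started at zero recovers $\vx$ from noiseless data with probability $1-o(1)$. After $O(\log n)$ steps the convergence is quadratic (Theorem \ref{main}). This includes $m=2n$ and $m=2n+1$.
\item With noise, the same method stopped early has the error given in the abstract, up to logarithmic factors. No estimator improves on it by more than such factors (Theorem \ref{noise}). At a fixed level of intensity noise, the best error thus scales like $\beta^{-1/2}$ until $\nu/R$ drops to about $(m-2n+1)/n$, and like $\beta^{-1}$ afterwards.
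\end{itemize}
The results are asymptotic and concern a fixed signal. The powers of the logarithm are not optimized. Since \cite{Gao,HX} allow a weaker reference, our results do not contain theirs.

The following heuristic guides the proof. Take $R=1$. A Tikhonov penalty $\sigma^2\|\vz\|^2$ leaves about $\sigma n$ singular directions unresolved, and hence an error $\sqrt\sigma$. The quadratic remainder then has size $\sigma/\beta$. The linear solve could amplify it by $\sigma^{-1}$, but it amplifies a vector with random signs only by $\sigma^{-1/2}$. The result, $\sqrt\sigma/\beta$, is a small fraction of the current error \emph{at every scale}. We make this rigorous through a norm adapted to the small singular values and a sign symmetry of the rows.

Several tools are borrowed. The iteratively regularized Gauss-Newton method is due to Bakushinskii \cite{Bak} and is used in X-ray phase contrast imaging \cite{Mar}. Our leave-one-out sequences follow \cite{MWCC,Huang}. The lower bound adapts the matrix-weighted van Trees inequality of Gill and Levit \cite{GL}.

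\subsection{Notations}
Throughout, $2n\le m\le4n$, the integer $n$ exceeds a universal constant, and $L=\log m$. The letters $C,c$ denote positive universal constants that may change between occurrences. We regard $\C^n$ as a real space with $\ip{\vh,\vh'}=\Re(\vh^*\vh')$. The restriction of $\vv$ to an index set $I$ is $\vv_I$. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability at most $Cm^{-20}$. We set
\[
\sigma_*=\frac{m-2n+L^2}{m},\qquad
\rate(\nu)=\min\Big\{\sqrt{R\nu},\ \frac{\nu}{\sqrt{\sigma_*}}\Big\}.
\]
Unless stated otherwise, $\vx$ and $\vb$ are deterministic, and all $b_j\neq0$.

\begin{definition}[Gaussian model]
The real and imaginary parts of all entries of $\va_1,\dots,\va_m$ are independent $\mathcal N(0,1)$ variables. This model is assumed everywhere.
\end{definition}

\begin{definition}[Amplitude noise]
The data have amplitude noise at most $\nu$ if $y_j\ge0$ and $\big|\sqrt{y_j}-|\va_j^*\vx+b_j|\big|\le\nu$ for all $j$, and $\vy$ is conditionally independent of $(\va_j)_j$ given $(\va_j^*\vx)_j$.
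\end{definition}

\subsection{Organization}
Section \ref{sec2} presents the iteration and its error equation. Section \ref{sec3} proves convergence, and Section \ref{sec4} determines the minimax error. Auxiliary lemmas are in the Appendix.

\section{Regularized Gauss-Newton Iteration}\label{sec2}

\subsection{The Algorithm}
For $y_j>0$, the normalized residual and its derivative are
\[
F_j(\vz)=\frac{|\va_j^*\vz+b_j|^2-y_j}{2\sqrt{my_j}},\qquad
F_j'(\vz)\vh=\frac{\Re\big(\overline{(\va_j^*\vz+b_j)}\,\va_j^*\vh\big)}{\sqrt{my_j}}.
\]
The curvature of $F_j$ is large when $y_j$ is small, so very small intensities are set aside.

\begin{algorithm}[H]
\caption{Regularized Gauss-Newton Method for Affine Phase Retrieval}\label{alg}
\textbf{Input:} $(\va_j,b_j,y_j)_{j\le m}$, a threshold $\tau>0$ and a number of steps $T$.
\begin{enumerate}
\item Set $\vz_0=\mathbf 0$.
\item For $k=1,\dots,T$, put $\lambda_k=2^{-k}$, $\sigma_k=\max\{\lambda_k,\sigma_*\}$, $S_k=\{j:y_j<\sigma_k\tau^2\}$, and
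\begin{equation}\label{iter}
\vz_k=\operatorname*{argmin}_{\vz\in\C^n}\ \sum_{j\notin S_k}\big(F_j(\vz_{k-1})+F_j'(\vz_{k-1})(\vz-\vz_{k-1})\big)^2+\lambda_k^2\|\vz\|^2 .
\end{equation}
\end{enumerate}
\textbf{Output:} $\vz_T$.
\end{algorithm}
Each step is a linear least-squares problem and costs $O(n^3)$ arithmetic operations.

\subsection{The Error Equation}
By scaling, we take $R=1$ in all proofs. Choose a unit vector $\ve$ with $\vx\in\C\ve$. Put $u_j=\va_j^*\vx+b_j$ and $\vartheta_j=\overline{u_j}/|u_j|$, and define
\[
(\cA\vh)_j=\vartheta_j\va_j^*\vh/\sqrt m,\qquad J=\Re\cA .
\]
We split $\vh=\vt+\vg$, with $\vt\in\C\ve$ and $\vg\in(\C\ve)^\perp\cong\R^N$, where $N=2n-2$. Let $Z$ be the restriction of $J$ to $\C\ve$, and let $B=G+i\widetilde G$ be the restriction of $\cA$ to $(\C\ve)^\perp$.

Let $\cF$ be the $\sigma$-field generated by $\vy$ and $(\va_j^*\ve)_j$. By circular symmetry, $B$ is independent of $\cF$ and has independent Gaussian rows. Each of the real $m\times N$ matrices $G,\widetilde G$ has i.i.d.\ $\mathcal N(0,1/m)$ entries, although they are not independent of each other.

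Fix $0<\lambda\le\sigma\le1$ and $S=\{j:y_j<\sigma\tau^2\}$. For $j\notin S$ set
\[
f_j=\frac{|u_j|^2-y_j}{2\sqrt{my_j}},\qquad \rho_j=\frac{|u_j|}{\sqrt{y_j}}-1,\qquad \kappa_j=\sqrt{\frac m{y_j}},
\]
and set these quantities to zero on $S$. For $j\notin S$, the linearization of $F_j$ at $\vx+\vh'$, evaluated at $\vx+\vh$, is
\[
\ell_j(\vh;\vh')=f_j+(1+\rho_j)(J\vh)_j+\kappa_j\Re\big(\overline{(\cA\vh')_j}(\cA\vh)_j\big)-\tfrac12\kappa_j|(\cA\vh')_j|^2 .
\]
For pairs $\xi=(\vh,\vr)$ and $\tilde\xi=(\tilde\vh,\tilde\vr)$ in $\C^n\times\R^m$, define
\begin{align*}
\cT(\vr,\vh,\vh')&=\sum_j\kappa_jr_j\Re\big(\overline{(\cA\vh)_j}(\cA\vh')_j\big),\\
\cD_\lambda(\xi,\tilde\xi)&=\tfrac{\lambda^2}{\sigma}\ip{\vh,\tilde\vh}+\ip{\vr,J\tilde\vh}+\ip{\tilde\vr,J\vh}-\sigma\ip{\vr,\tilde\vr},\\
\cE_{\vh'}(\xi,\tilde\xi)&=\cT(\vr,\vh',\tilde\vh)+\cT(\tilde\vr,\vh',\vh)+\sum_j\rho_j\big(r_j(J\tilde\vh)_j+\tilde r_j(J\vh)_j\big).
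\end{align*}
For $Q\supseteq S$, let $\cX_Q=\{(\vh,\vr):\vr_Q=\mathbf 0\}$. Suppose that $\vh$ minimizes $\sum_{j\notin Q}\ell_j(\vh;\vh')^2+\lambda^2\|\vx+\vh\|^2$. Put $r_j=\ell_j(\vh;\vh')/\sigma$ for $j\notin Q$, and $\vr_Q=\mathbf 0$. This definition and the normal equations together say that
\begin{equation}\label{erreq}
(\cD_\lambda+\cE_{\vh'})(\xi,\tilde\xi)=-\tfrac{\lambda^2}{\sigma}\ip{\vx,\tilde\vh}-\ip{f,\tilde\vr}+\tfrac12\cT(\tilde\vr,\vh',\vh')\qquad\text{for all }\tilde\xi\in\cX_Q .
\end{equation}

\subsection{Adapted Norms}
Set
\[
d=\sigma m,\qquad H_1=(G^\top G+\sigma^2I)^{1/2},\qquad H_2=(GG^\top+\sigma^2I)^{1/2},
\]
and
\[
\|\xi\|_\sigma^2=\|\vt\|^2+\vg^\top H_1\vg+\vr^\top H_2\vr,\qquad
[\xi]_\sigma=\|\xi\|_\sigma+\sqrt d\,\max\{\|\cA\vh\|_\infty,\|\vr\|_\infty\}.
\]
We apply these norms to $\vh$ or $\vr$ alone by setting the other component to zero. Both are nondecreasing in $\sigma$. Norms of linear and bilinear forms on $\cX_Q$ are taken with respect to $\|\cdot\|_\sigma$ and written $\|\cdot\|_*$. W.o.p.\ $\|\cA\|\le C$. Since $G^\top G\preceq\|G\|H_1$, we then have
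\begin{equation}\label{basic}
\max\{\|\vh\|,\|\vr\|\}\le\sigma^{-1/2}\|\xi\|_\sigma,\qquad \|\cA\vh\|\le C\|\vh\|,\qquad\|J\vh\|\le C\|\vh\|_\sigma .
\end{equation}

\section{Convergence Property of the Regularized Gauss-Newton Method}\label{sec3}

In this section the amplitude noise is at most $\nu\le R$, and
\begin{equation}\label{param}
p\in[1/m,1],\qquad \tau=L^{17}p^{-4}R,\qquad \beta\ge L^{19}p^{-5}R .
\end{equation}
Lemma \ref{reference} gives an event $\Omega_0\in\cF$ of probability at least $1-Cp$ on which, for $R=1$ and all $\sigma\in[\max\{\nu,\sigma_*\},1]$,
\begin{gather}
|S|\le\frac d{2L^2},\quad\|\kappa\|\le\frac m\tau,\quad\|\kappa\|_\infty\le\frac{\sqrt{m/\sigma}}\tau,\quad\|\rho\|_\infty\le\frac{\sqrt\sigma}\tau,\quad\|f\|_\infty\le\frac{2\nu}{\sqrt m},\label{om1}\\
\|\cA\vt\|_\infty\le C\sqrt{L/m}\,\|\vt\|,\qquad \|(Z\vt)_{I^c}\|\ge\tfrac12\|\vt\|\quad(\vt\in\C\ve,\ |I|\le m/L^2).\label{om2}
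\end{gather}
We condition on $\cF$ and work on $\Omega_0$. Note that $d\ge L^2$.

\subsection{Three Crucial Lemmas}
A vector with $\|\cdot\|_\sigma=1$ can have Euclidean norm $\sigma^{-1/2}$. The first lemma shows that any $d$ coordinates carry only $C\sqrt L$ of it. It involves $B$ alone.

\begin{lemma}[Delocalization]\label{deloc}
Fix $\sigma\in[\sigma_*,1]$. W.o.p., for all $\vg,\vr$ and all $|I|\le d$,
\begin{equation}\label{topd}
\|(B\vg)_I\|\le C\sqrt L\,\|\vg\|_\sigma,\qquad\|\vr_I\|\le C\sqrt L\,\|\vr\|_\sigma .
\end{equation}
For each fixed subspace $V\subset\R^m$ of dimension at most $d/L$, w.o.p.
\begin{equation}\label{generic}
\vv^\top H_2^{-1}\vv\le CL\|\vv\|^2,\qquad\sigma\,\vv^\top H_2^{-2}\vv\ge c\|\vv\|^2\qquad\text{for all }\vv\in V.
\end{equation}
\end{lemma}

\begin{proof}
We use the spectral bounds of Lemma \ref{spectrum}. Define $H_{1,I}$ like $H_1$, but without the rows in $I$. The square root is operator monotone, so $H_1^{-1}\preceq H_{1,I}^{-1}$. By interlacing, $\tr H_{1,I}^{-1}\le\tr H_1^{-1}+|I|/\sigma\le CmL$. The submatrix $B_I$ is independent of $H_{1,I}$. Applying Lemma \ref{known}(a) to its real and imaginary parts gives
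\[
\|B_IH_1^{-1/2}\|^2\le\|B_IH_{1,I}^{-1/2}\|^2\le\frac Cm\Big(\tr H_{1,I}^{-1}+\frac{dL}\sigma\Big)
\]
outside an event of probability $m^{-30d}$. The right side is at most $CL$. A union bound over $I$ proves the first part of \eqref{topd}.

The law of $G$ is invariant under left multiplication by orthogonal matrices. Hence we may write $H_2=UMU^\top$, with $M$ diagonal and $U$ Haar distributed and independent of $M$. Let the columns of $Y$ be an orthonormal basis of a fixed subspace of dimension $q\le\min\{d,m/4\}$. Then $U^\top Y$ has the law of $\Gamma(\Gamma^\top\Gamma)^{-1/2}$, where $\Gamma$ is standard Gaussian of size $m\times q$. The singular values of $\Gamma$ lie in $[\sqrt m/4,2\sqrt m]$ with probability at least $1-2e^{-cm}$. So, outside an event of probability $m^{-30d}+2e^{-cm}$,
\[
\|H_2^{-1/2}Y\|^2\le\frac Cm\Big(\tr H_2^{-1}+\frac{dL}\sigma\Big).
\]
This proves the first part of \eqref{generic}.

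If $\sigma<1/L$, there are only $e^{o(m)}$ sets $I$ with $|I|\le d$. A union bound over the coordinate subspaces, followed by duality, gives the second part of \eqref{topd}. If $\sigma\ge1/L$, that part follows from $H_2\succeq\sigma I$.

Finally, at least $cd$ diagonal entries of $M$ are at most $\sqrt2\sigma$. If $q\le d/L$, the corresponding rows of $\Gamma$ form a matrix whose least singular value is at least $c\sqrt d$, with probability at least $1-e^{-cd}$. Therefore $\sigma\vv^\top H_2^{-2}\vv\ge c\,d\|\vv\|^2/(\sigma m)=c\|\vv\|^2$.
\end{proof}

The next lemma inverts the linear part of \eqref{erreq}. Let $J_Q$ be $J$ with the rows in $Q$ deleted, and let $s_Q=\min_{\|\vh\|=1}\|J_Q\vh\|$.

\begin{lemma}[Invertibility]\label{invert}
Fix $\sigma\in[\max\{\nu,\sigma_*\},1]$, and let $Q=S$ or $Q=S\cup\{j\}$ for a fixed $j$. W.o.p., for all $\lambda\in(0,\sigma]$ and $\xi\in\cX_Q$,
\[
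\|\xi\|_\sigma\le CL^2\Big(1+\frac{\sigma^2}{\lambda^2+s_Q^2}\Big)\|\cD_\lambda(\xi,\cdot)\|_* .
\]
\end{lemma}

\begin{proof}
First let $\lambda=\sigma$ and suppose $\|\cD_\sigma(\xi,\cdot)\|_*\le1$. Extend this functional from $\cX_Q$ to the whole space without increasing its norm, and call the components of the extension $\phi_0,\phi_1,\phi_2$. Then, for some $\vs$ supported on $Q$,
\[
\sigma\vt+Z^\top\vr=\phi_0,\qquad
D\begin{pmatrix}\vg\\\vr\end{pmatrix}=\begin{pmatrix}\phi_1\\\phi_2-\vv\end{pmatrix},\qquad
D=\begin{pmatrix}\sigma I&G^\top\\G&-\sigma I\end{pmatrix},\quad \vv=Z\vt+\vs .
\]
Since $D^2=\operatorname{diag}(H_1^2,H_2^2)$, the matrix $D^{-1}$ is an isometry from the dual norm to $\|\cdot\|_\sigma$. In particular,
\[
\vr=\vr_0+\sigma H_2^{-2}\vv\quad\text{with }\|\vr_0\|_\sigma\le1,\qquad \|(\vg,\vr)\|_\sigma\le1+(\vv^\top H_2^{-1}\vv)^{1/2}.
\]
The vector $\vv$ lies in the $\cF$-measurable space $\operatorname{range}(Z)+\R^Q$. Its dimension is at most $|S|+3\le d/L$, so \eqref{generic} applies. Also $\|\vt\|\le2\|\vv\|$ by \eqref{om2}. As $\vr_Q=\mathbf 0$,
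\[
\ip{\vv,\vr}=\ip{\vt,Z^\top\vr}=\ip{\vt,\phi_0}-\sigma\|\vt\|^2\le2\|\vv\| .
\]
It follows that
\[
c\|\vv\|^2\le\sigma\vv^\top H_2^{-2}\vv=\ip{\vv,\vr}-\ip{\vv,\vr_0}\le C\sqrt L\,\|\vv\| .
\]
Thus $\|\vv\|\le C\sqrt L$. We have proved
\begin{equation}\label{inv0}
\|\xi\|_\sigma\le CL\,\|\cD_\sigma(\xi,\cdot)\|_* .
\end{equation}

Now let $\lambda\le\sigma$, put $\mu=\sigma-\lambda^2/\sigma$, and suppose $\Phi=\cD_\lambda(\xi,\cdot)$ has norm at most one. Let $\xi_1=(\vh_1,\vr_1)\in\cX_Q$ solve $\cD_\sigma(\xi_1,\cdot)=\Phi$. By \eqref{inv0}, $\|\vh_1\|\le CL/\sqrt\sigma$. We have $\cD_\lambda(\xi-\xi_1,\tilde\xi)=\mu\ip{\vh_1,\tilde\vh}$, and eliminating $\vr-\vr_1$ gives
\[
(\lambda^2I+J_Q^\top J_Q)(\vh-\vh_1)=\sigma\mu\,\vh_1 .
\]
Hence $\sqrt\sigma\|\vh\|\le CL\big(1+\sigma^2/(\lambda^2+s_Q^2)\big)$. The functional $\cD_\sigma(\xi,\cdot)=\Phi+\mu\ip{\vh,\cdot}$ has norm at most $1+\sqrt\sigma\|\vh\|$. A second use of \eqref{inv0} finishes the proof.
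\end{proof}

The third lemma controls the change of the Jacobian. It is uniform in all three arguments, so it applies to iterates that depend on the measurements.

\begin{lemma}[Lipschitz continuity]\label{lip}
Fix $\sigma\in[\max\{\nu,\sigma_*\},1]$. W.o.p., for all $\vr,\vh,\vh'$,
\[
|\cT(\vr,\vh,\vh')|\le K\,\|\vh'\|_\sigma\min\big\{[\vr]_\sigma\|\vh\|_\sigma,\ \|\vr\|_\sigma[\vh]_\sigma\big\},\qquad K=\frac{CL^{3/2}}{\tau\sigma}.
\]
\end{lemma}

\begin{proof}
We may assume that all three arguments have $\|\cdot\|_\sigma\le1$ and that one has $[\cdot]_\sigma\le1$. Put $\theta=C_1\sqrt{L/d}$ with $C_1$ a large constant. By \eqref{topd}, each of $\vr,B\vg,B\vg'$ has at most $d$ entries of modulus above $\theta$. By \eqref{om2}, one of these three vectors has none.

{\bfseries Step 1: Removing the direction of $\vx$.}
Splitting $\vr$ at height $\theta$ and using \eqref{om1} gives
\[
\|(\kappa_jr_j)_j\|\le\theta\|\kappa\|+C\sqrt L\,\|\kappa\|_\infty\le C\sqrt{Lm/\sigma}\,/\tau .
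\]
By \eqref{basic} and \eqref{om2}, both $|\cT(\vr,\vt,\vh')|$ and $|\cT(\vr,\vg,\vt')|$ are at most
\[
C\sqrt{L/m}\cdot\frac{\sqrt{Lm/\sigma}}{\tau}\cdot\sigma^{-1/2}=\frac{CL}{\tau\sigma}.
\]
It remains to bound $\cT(\vr,\vg,\vg')$.

{\bfseries Step 2: Clipping.}
Let $\varphi$ be the projection of $\C$ onto the disc of radius $\theta$. It is odd and $1$-Lipschitz. Put
\[
\psi_j=\kappa_j\,\varphi(r_j)\Re\big(\overline{\varphi((B\vg)_j)}\,\varphi((B\vg')_j)\big).
\]
The sums $\sum_j\psi_j$ and $\cT(\vr,\vg,\vg')$ differ in at most $2d$ terms. In those terms one factor is bounded by $\theta$, and we apply Cauchy--Schwarz and \eqref{topd} to the other two. The difference is at most $C\|\kappa\|_\infty\theta L\le CL^{3/2}/(\tau\sigma)$.

{\bfseries Step 3: Sign symmetry.}
Let $\Psi(B)=\sup\sum_j\psi_j$, the supremum being over the three unit balls. Replacing $\vr$ by $-\vr$ shows that this also bounds $|\sum_j\psi_j|$. Let $\varepsilon$ be a diagonal matrix of independent random signs. Then $\varepsilon B$ has the law of $B$. Passing from $B$ to $\varepsilon B$ preserves $H_1$ and the event \eqref{topd}, and turns $H_2$ into $\varepsilon H_2\varepsilon$. Each of the three factors of $\psi_j$ therefore acquires the sign $\varepsilon_j$, and
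\[
\Psi(\varepsilon B)=\sup\sum_j\varepsilon_j\psi_j ,
\]
where the balls and the functions $\psi_j$ are those of $B$.

Fix $B$ satisfying \eqref{topd}. As a function of $(r_j,(B\vg)_j,(B\vg')_j)\in\R^5$, the term $\psi_j$ is $C\kappa_j\theta^2$-Lipschitz. Each of these five coordinates is a linear functional $\phi_{jl}$ of norm at most $C\sqrt L$. Replace the signs by Gaussians, at the cost of a constant, and apply the Sudakov--Fernique inequality. With independent standard Gaussians $\gamma_{jl}$, this gives
\[
\E_\varepsilon\Psi(\varepsilon B)\le C\theta^2\sum_{l=1}^5\E\Big\|\sum_j\gamma_{jl}\kappa_j\phi_{jl}\Big\|_*\le C\theta^2\sqrt L\,\|\kappa\|\le\frac{CL^{3/2}}{\tau\sigma}.
\]
The middle step uses that $\|\cdot\|_*$ is a Hilbert norm.

Changing $\varepsilon_j$ changes the supremum by at most $2\kappa_j\theta^3$. By the bounded differences inequality, w.o.p.\ it exceeds its mean by at most $C\sqrt L\,\theta^3\|\kappa\|$. Since $\theta\le1$, the lemma follows.
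\end{proof}

\subsection{The Main Theorem}

\begin{theorem}\label{main}
Let $2n\le m\le4n$ and $\|\vx\|\le R$. Assume \eqref{param}, and let the data have amplitude noise at most $\nu\le R$. With probability at least $1-Cp$ the following hold.
\begin{enumerate}
\item[(i)] For every $0\le k\le m$ with $2^{-k}R\ge\nu$, the iterates of Algorithm \ref{alg} satisfy
\[
\|\vz_k-\vx\|\le L^7p^{-2}\,\rate(2^{-k}R).
\]
\item[(ii)] Let $\nu=0$ and $T=\lceil10\log_2m\rceil$. For $k>T$, use plain Gauss-Newton steps, that is, \eqref{iter} with $\lambda_k=0$ and $S_k=S_T$. Then
\[
\|\vz_{T+i}-\vx\|\le m^{-3\cdot2^i}R\qquad\text{for all }i\ge0 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\vh_k=\vz_k-\vx$. Let $\vh_k^{(j)}$ be the errors of the same iteration when the $j$-th term is omitted at every step. Denote by $\xi_k$ and $\xi_k^{(j)}$ the corresponding pairs in \eqref{erreq}, with $Q=S_k$ and $Q=S_k\cup\{j\}$. Given $\cF$, the vector $\vh_k^{(j)}$ is independent of the $j$-th row of $B$. So, by \eqref{om2}, w.o.p.
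\begin{equation}\label{indep}
|(\cA\vh_k^{(j)})_j|\le C\sqrt{L/m}\,\|\vh_k^{(j)}\| .
\end{equation}
We take a union bound over the $O(m^2)$ instances of \eqref{indep} and Lemmas \ref{deloc}--\ref{lip} that are needed. This includes \eqref{generic} for the span of $f$.

Call step $k$ \emph{regular} if $\lambda_k\ge\sigma_*$ or $m-2n\ge L^2$, and \emph{terminal} otherwise. Regular steps precede terminal ones. Let $M$ be the constant in Lemma \ref{invert}. There are three cases.
\begin{itemize}
\item If $\lambda_k\ge\sigma_*$, then $\lambda_k=\sigma_k$ and $M\le CL^2$.
\item If $\lambda_k<\sigma_*$ and $m-2n\ge L^2$, then $m-|Q|-2n\ge\sigma_*m/4$. Lemma \ref{least} gives $s_Q\ge c\sigma_*$ w.o.p., and again $M\le CL^2$.
\item At terminal steps $d=\sigma_*m<2L^2$, so $S_k=\emptyset$ by \eqref{om1}. Lemma \ref{least} gives $s_\emptyset\ge cp/m$ with probability at least $1-Cp$. This single event gives $M\le CL^6p^{-2}$ for $Q=\emptyset$ at all terminal steps.
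\end{itemize}

From now on we fix $k$, drop it from the notation, and mark quantities from step $k-1$ with a prime. Note that $\nu\le\lambda\le\sigma$. By Lemma \ref{lip}, \eqref{basic} and \eqref{om1},
\[
\|\cE_{\vh'}\|_*\le2K[\vh']_\sigma+C/\tau .
\]
If this is at most $1/(2M)$, then Lemma \ref{invert} holds for $\cD_\lambda+\cE_{\vh'}$ with constant $2M$. Moreover, $|\ip{\vx,\tilde\vh}|\le\|\tilde\vh\|_\sigma$ because $\vx\in\C\ve$, and $|\ip{f,\tilde\vr}|\le C\sqrt L\,\nu\|\tilde\vr\|_\sigma$ by \eqref{generic}. In that case \eqref{erreq} yields
\begin{equation}\label{onestep}
\|\xi\|_\sigma\le CM\big(\sqrt L\,\lambda+K[\vh']_\sigma\|\vh'\|_\sigma\big).
\end{equation}

{\bfseries Step 1: The induction for regular steps.}
We claim that, at each regular step and for all $j$,
\begin{equation}\label{ind}
\|\xi\|_\sigma,\ \|\xi^{(j)}\|_\sigma\le L^3\lambda,\qquad
\Delta:=\max_j\|\xi-\xi^{(j)}\|_\sigma\le\frac{L^7\lambda}{\sqrt d},\qquad
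[\xi]_\sigma,\ [\xi^{(j)}]_\sigma\le L^7\lambda .
\end{equation}
For $k=0$ we take $\lambda=\sigma=1$ and $\xi=\xi^{(j)}=(-\vx,\mathbf 0)$, and the claim follows from \eqref{om2}.

Suppose it holds at step $k-1$. The norms are monotone in $\sigma$, so $\vh'$ and $\vh'^{(j)}$ obey the bounds \eqref{ind} of step $k$ multiplied by two. Since $K\le L^{-15}/\sigma$, we get $K[\vh']_\sigma\le2L^{-8}$. Thus \eqref{onestep} applies with $M\le CL^2$ and gives $\|\xi\|_\sigma\le CL^{5/2}\lambda\le L^3\lambda$. The same argument applies to $\xi^{(j)}$.

{\bfseries Step 2: Entrywise bounds.}
By \eqref{indep}, \eqref{basic} and Step 1,
\[
|(\cA\vh^{(j)})_j|,\ |(\cA\vh'^{(j)})_j|\le\alpha:=CL^{7/2}\lambda/\sqrt d,\qquad r_j^{(j)}=0 .
\]
By \eqref{topd} and \eqref{om2}, every entry of $\cA(\vh-\vh^{(j)})$ and of $\vr-\vr^{(j)}$ is at most $C\sqrt L\,\Delta$ in modulus. Compare the $i$-th entries of $\xi$ with those of $\xi^{(i)}$, and then compare $\xi^{(j)}$ with $\xi$. This gives
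\begin{equation}\label{sup}
[\xi]_\sigma,\ [\xi^{(j)}]_\sigma\le CL^{7/2}\lambda+C\sqrt{Ld}\,\Delta .
\end{equation}
For $j\notin S$ put $\zeta_j=\ell_j(\vh^{(j)};\vh'^{(j)})$, and put $\zeta_j=0$ otherwise. By \eqref{om1}, $\kappa_j\alpha\le1$ and $|f_j|\le\alpha$. Hence $|\zeta_j|\le C\alpha$.

{\bfseries Step 3: The effect of one measurement.}
Let $\boldsymbol\delta=\vh'-\vh'^{(j)}$. If the equation for $\xi^{(j)}$ is tested against $\tilde\xi\in\cX_S$, its right side gains the term $\zeta_j\tilde r_j$. Subtracting it from the equation for $\xi$, we obtain
\begin{align*}
(\cD_\lambda+\cE_{\vh'})(\xi-\xi^{(j)},\tilde\xi)={}&\tfrac12\cT(\tilde\vr,\vh'+\vh'^{(j)},\boldsymbol\delta)-\cT(\vr^{(j)},\boldsymbol\delta,\tilde\vh)\\
&-\cT(\tilde\vr,\vh^{(j)},\boldsymbol\delta)-\zeta_j\tilde r_j .
\end{align*}
We have $K\|\boldsymbol\delta\|_\sigma\le2L^{-8}/\sqrt d$ and $|\tilde r_j|\le C\sqrt L\|\tilde\vr\|_\sigma$. Lemma \ref{lip} and \eqref{sup} now give
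\[
\Delta\le CL^2\Big(\frac{L^{-8}}{\sqrt d}\big(L^7\lambda+\sqrt{Ld}\,\Delta\big)+\sqrt L\,\alpha\Big)\le\frac{CL^6\lambda}{\sqrt d}+CL^{-11/2}\Delta .
\]
So $\Delta\le CL^6\lambda/\sqrt d$, and the right side of \eqref{sup} is at most $CL^{13/2}\lambda$. This proves \eqref{ind}.

{\bfseries Step 4: Terminal steps.}
Here $d<2L^2$, so \eqref{topd} and \eqref{om2} give $[\vh']_\sigma\le CL^{3/2}\|\vh'\|_\sigma$. Put $\Lambda=L^7p^{-2}$ and assume inductively that $\|\vh'\|_\sigma\le2\Lambda\lambda$. At the first terminal step this follows from \eqref{ind}. Then
\[
K[\vh']_\sigma\le CL^3\Lambda/\tau=Cp^2L^{-7}.
\]
Thus \eqref{onestep} applies with $M\le CL^6p^{-2}$ and gives $\|\xi\|_\sigma\le CL^{13/2}p^{-2}\lambda\le\Lambda\lambda$.

At every step, therefore, $\|\vh_k\|\le\Lambda\lambda_k/\sqrt{\sigma_k}=\Lambda\,\rate(\lambda_k)$. This is (i).

{\bfseries Step 5: Quadratic convergence.}
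Let $\nu=0$, so that $f=\rho=0$. Part (i) and $p\ge1/m$ give $\|\vh_T\|\le m^{-7}$. The bounds on $s_Q$ above give $s_{S_T}\ge cm^{-2}$. A plain step minimizes $\|(J_{S_T}+E)\vh-\mathbf q\|$, where $E$ and $\mathbf q$ come from the last two terms of $\ell_j$. Since $\|\kappa\|_\infty\le m/\tau$, we have $\|E\|\le m\|\vh'\|$ and $\|\mathbf q\|\le m\|\vh'\|^2$.

If $\|\vh'\|\le m^{-7}$, then $\|E\|\le s_{S_T}/2$. The minimizer is then unique, and $\|\vh\|\le2\|\mathbf q\|/s_{S_T}\le m^4\|\vh'\|^2$. By induction, $m^4\|\vh_{T+i}\|\le m^{-3\cdot2^i}$.
\end{proof}

\begin{remark}
The choice $p=L^{-1/5}$ gives the statement in the Introduction. If all $|b_j|$ are equal, then w.o.p.\ every $S_k$ is empty, and the noiseless algorithm needs no knowledge of $R$. For exact recovery with $m>4n$, one may keep the $4n$ measurements with the largest $|b_j|$.
\end{remark}

\section{Impact of the Reference on Noise Robustness}\label{sec4}

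The usual van Trees inequality averages the Fisher information over the prior. Here the small singular directions of the Jacobian rotate with $\vx$, and averaging would hide them. We use a weight that follows these directions, and control its divergence with the sign symmetry.

\begin{theorem}\label{noise}
Let $2n\le m\le4n$ and $|b_j|=\beta$ for all $j$. In \eqref{model}, let the $w_j$ be i.i.d.\ $\mathcal N(0,\eta^2)$, independent of everything else. Put $\nu=\eta/\beta$ and assume $2^{-m}R\le\nu\le R$.
\begin{enumerate}
\item[(i)] Assume \eqref{param}, and let $T=\max\{0,\lfloor\log_2(R/(L\nu))\rfloor\}$. For each $\|\vx\|\le R$, with probability at least $1-Cp$,
\[
\|\vz_T-\vx\|\le2L^8p^{-2}\,\rate(\nu).
\]
\item[(ii)] Assume $\beta\ge L^2R$. Let $\vx$ be uniform on the sphere of radius $R$, independent of the $\va_j$. For every estimator $\hat\vx$ and every $\delta>0$,
\[
\PP\big(\|\hat\vx-\vx\|<\delta\,\rate(\nu)\big)\le C\delta+Cm^{-20}.
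\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) If $L\nu>1$, then $T=0$ and $\|\vx\|\le L\nu\le L\,\rate(\nu)$. Otherwise, w.o.p.\ all $|u_j|\ge\beta/2$ and all $|w_j|\le C\eta\sqrt L$, so the amplitude noise is at most $L\nu$. On the exceptional event we may replace $\vy$ by the noiseless data. Apply Theorem \ref{main}(i), using $L\nu\le2^{-T}\le2L\nu$ and $\rate(2L\nu)\le2L\,\rate(\nu)$.

(ii) Put $\sigma=\max\{\nu,\sigma_*\}$, so that $\rate(\nu)=\nu/\sqrt\sigma$.

{\bfseries Step 1: Integration by parts.}
For $\vx$ on the unit sphere, let $P$ be the orthogonal projection onto $(\C\vx)^\perp$. Define $J$ as before, but with $\vartheta_j=\overline{u_j}/\max\{|u_j|,\beta/2\}$, so that it is Lipschitz in $\vx$. Set
\[
W=P(PJ^\top JP+\sigma^2I)^{-1}P,\qquad \dv W=\sum_l(\partial_{\ve_l}W)\ve_l ,
\]
where $(\ve_l)$ is an orthonormal basis of the tangent space at $\vx$.

Let $\chi$ be the projection onto the ball of radius $\omega=\delta\,\rate(\nu)$. Its derivative $\chi'$ is positive semidefinite, and equals $I$ inside the ball. Let $\pi(\vy\,|\,\vx)$ be the likelihood. For fixed data, $\pi(\vy\,|\,\vx)W\chi(\vx-\hat\vx)$ is a Lipschitz tangent vector field, so its divergence integrates to zero over the sphere. Integrating also over the data gives
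\[
\E\tr(W\chi')=-\E\ip{\chi,\ W\nabla\log\pi+\dv W}.
\]
Consequently,
\begin{equation}\label{vt}
\E\big[\mathbf 1_{\{\|\hat\vx-\vx\|<\omega\}}\tr W\big]\le\omega\big(\E\|W\nabla\log\pi\|+\E\|\dv W\|\big).
\end{equation}

Condition on $\vx$. Let $\Omega_1$ be the event on which $\beta/2<|u_j|<2\beta$ for all $j$, $\|Z\|\le C$, and both \eqref{topd} and Lemma \ref{spectrum} hold. It has overwhelming probability and is invariant under sign changes of the rows of $B$. On $\Omega_1$, the matrix $W$ equals $H_1^{-2}$ on $(\C\vx)^\perp$, and
\begin{equation}\label{trW}
cm/\sigma\le\tr W\le Cm/\sigma .
\end{equation}
The crude bound $\|W\|\le m^2$ and Gaussian moments show that $\nu\|W\nabla\log\pi\|$ and $\|\dv W\|$ have root mean square at most $Cm^6$. By Cauchy--Schwarz, $\Omega_1^c$ contributes at most $Cm^{-4}/\nu$ to the two expectations on the right of \eqref{vt}. We now work on $\Omega_1$, and write $G_j,\widetilde G_j$ for the rows of $G,\widetilde G$.

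{\bfseries Step 2: The score.}
We have $W\nabla\log\pi=2\sqrt m\,\eta^{-2}\sum_jw_j|u_j|\,WG_j$ and $\sum_j\|WG_j\|^2\le\tr W$. Hence
\begin{equation}\label{score}
\E\,\mathbf 1_{\Omega_1}\|W\nabla\log\pi\|\le\frac{Cm}{\nu\sqrt\sigma}.
\end{equation}

{\bfseries Step 3: The divergence.}
With a dot denoting a directional derivative,
\[
\dot W=\dot PW+W\dot P-W\big(\dot PJ^\top J+J^\top J\dot P+\dot J^\top J+J^\top\dot J\big)W .
\]
The tangent direction $i\vx$ contributes nothing to $\dv W$, since $\dot P=0$ and $W(i\vx)=\mathbf 0$. In a direction $\vv\in(\C\vx)^\perp$,
\begin{align*}
\dot P\vh&=-\ip{\vx,\vh}\vv-\ip{\vv,\vh}\vx-\ip{i\vx,\vh}i\vv-\ip{i\vv,\vh}i\vx,\\
(\dot J\vg)_j&=\frac{\sqrt m}{|u_j|}\ip{\widetilde G_j,\vv}\ip{\widetilde G_j,\vg}.
\end{align*}
Sum over an orthonormal basis. The symmetry of $W$ gives $\sum_l\ip{i\ve_l,W\ve_l}=0$. With $\mathbf q_1=WJ^\top J\vx$ and $\mathbf q_2=WJ^\top J(i\vx)$, we find
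\begin{gather*}
\dv W=(\tr W)(\mathbf q_1-\vx)+W\mathbf q_1+W(i\mathbf q_2)-\sum_j\frac{\sqrt m}{|u_j|}Y_j,\\
Y_j=\ip{\widetilde G_j,WG_j}W\widetilde G_j+\ip{\widetilde G_j,W\widetilde G_j}WG_j .
\end{gather*}

For $\vt\in\C\vx$ we have $\|WJ^\top J\vt\|^2\le(Z\vt)^\top H_2^{-2}Z\vt$. Given $Z$ and the spectrum of $H_2$, the right side has mean $\|Z\vt\|^2\tr H_2^{-2}/m$. Lemma \ref{spectrum} thus gives $\E\,\mathbf 1_{\Omega_1}\|\mathbf q_l\|^2\le C/\sigma$ for $l=1,2$. Since $\|W\|\le\tr W$, the first three terms of $\dv W$ contribute at most $Cm\sigma^{-3/2}$ in expectation.

Changing the sign of row $j$ of $B$ changes the sign of $Y_j$ and preserves the other $Y_l$. The vectors $\mathbf 1_{\Omega_1}Y_j/|u_j|$ are therefore orthogonal in mean square. By duality, \eqref{topd} gives
\[
\ip{\widetilde G_j,H_1^{-1}\widetilde G_j}\le CL,\qquad\ip{G_j,H_1^{-3}G_j}\le(H_2^{-1})_{jj}\le CL .
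\]
Hence
\[
|\ip{\widetilde G_j,WG_j}|\le CL,\qquad\|W\widetilde G_j\|^2\le CL/\sigma^3,\qquad\ip{\widetilde G_j,W\widetilde G_j}\le CL/\sigma .
\]
It follows that $\sum_j\|Y_j\|^2\le CL^3m/\sigma^3$. The last term of $\dv W$ thus has root mean square at most $CL^{3/2}m/(\beta\sigma^{3/2})$ on $\Omega_1$. As $\beta\ge L^2$ and $\sigma\ge\nu$,
\begin{equation}\label{div}
\E\,\mathbf 1_{\Omega_1}\|\dv W\|\le\frac{Cm}{\sigma^{3/2}}\le\frac{Cm}{\nu\sqrt\sigma}.
\end{equation}

Inserting \eqref{trW}, \eqref{score} and \eqref{div} into \eqref{vt}, we obtain
\[
\frac{cm}\sigma\Big(\PP(\|\hat\vx-\vx\|<\omega)-Cm^{-20}\Big)\le\frac{C\omega m}{\nu\sqrt\sigma}=\frac{C\delta m}{\sigma}.\qedhere
\]
\end{proof}

\section{Conclusion}
With a reference that is polylogarithmically stronger than the signal, Gaussian affine phase retrieval can be solved from as many intensities as there are real unknowns. One regularized Gauss-Newton iteration achieves this and is also minimax optimal, up to logarithmic factors, for all $2n\le m\le4n$. We have not determined the weakest reference for which this holds. Coded diffraction patterns also remain open, since our proof uses the independence of the rows.

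\section{Appendix}

\begin{lemma}[Known Gaussian estimates]\label{known}
Let $\Gamma$ be a real $k\times q$ matrix with i.i.d.\ $\mathcal N(0,1)$ entries.
\begin{enumerate}
\item[(a)] \textup{(Chevet, Gordon and Gaussian concentration; see \cite{Ver}.)} For a fixed matrix $M$ and $s\ge0$, each of
\[
\|\Gamma M\|\le\|M\|_F+(\sqrt k+s)\|M\|,\qquad s_{\min}(\Gamma)\ge\sqrt k-\sqrt q-s
\]
holds with probability at least $1-e^{-s^2/2}$.
\item[(b)] \textup{(Szarek \cite{Sz}; see also \cite[Corollary 1.11]{Wei}.)} If $k=q$, then the $l$-th smallest singular value lies in $[cl/\sqrt q,\,Cl/\sqrt q]$ with probability at least $1-Ce^{-cl}$.
\item[(c)] \textup{(\cite[Theorem 1.1]{RV}.)} If $k\ge q$ and $\epsilon>0$, then
\[
\PP\big(s_{\min}(\Gamma)\le\epsilon(\sqrt k-\sqrt{q-1})\big)\le(C\epsilon)^{k-q+1}+e^{-ck}.
\]
\end{enumerate}
\end{lemma}

\begin{lemma}\label{spectrum}
Fix $\sigma\in[\sigma_*,1]$. W.o.p., at least $cd$ eigenvalues of $GG^\top$ are at most $\sigma^2$, and
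\[
\tr H_1^{-1}\le\tr H_2^{-1}\le CmL,\qquad cm/\sigma\le\tr H_1^{-2}\le\tr H_2^{-2}\le Cm/\sigma .
\]
\end{lemma}

\begin{proof}
Apply Lemma \ref{known}(b) to the first $N$ rows of $G$, for all $l\ge L^{3/2}$. Let $\mathcal M(s)$ be the number of eigenvalues of $GG^\top$ that are at most $s^2$. Since $m-N\le d$, Cauchy interlacing gives $cms\le\mathcal M(s)\le Cms$ for $s\in[\sigma,1]$. The upper bounds on the traces follow by summing over dyadic $s$.

The matrix $G^\top G$ has at least $\mathcal M(s)-d$ eigenvalues that are at most $s^2$. If $s=2\sigma/c\le1$, this number is at least $d$, which gives the lower bound on $\tr H_1^{-2}$. Otherwise $\sigma>c/2$, and that bound follows from $\|G\|\le C$.
\end{proof}

\begin{lemma}\label{reference}
Under \eqref{param} with $R=1$, the bounds \eqref{om1} and \eqref{om2} hold on an event $\Omega_0\in\cF$ of probability at least $1-Cp$.
\end{lemma}

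\begin{proof}
A centered circular Gaussian of any variance has density at most $C/|b_j|^2$ outside the disc of radius $|b_j|/2$. Hence $X_j=|u_j|^{-2}$ satisfies $\PP(X_j>s)\le C/(s|b_j|^2)$ for all $s>0$. With $M=m/(8L^2\tau^2)$, this gives
\[
\PP\Big(\max_jX_j>M\Big)\le\frac{Cm}{\beta^2M},\qquad\sum_j\E\Big(\min\{X_j,M\}-\frac M{2m}\Big)_+\le\frac{CmL}{\beta^2}.
\]
By Markov's inequality, $\sum_jX_j\le M$ except with probability $CL^3\tau^2/\beta^2\le Cp$.

Assume this bound. If $j\in S$, then $|u_j|\le\tau\sqrt\sigma+\nu\le2\tau\sqrt\sigma$, so $|S|\le4\tau^2\sigma M=d/(2L^2)$. If $j\notin S$, then $\sqrt{y_j}\ge\tau\sqrt\sigma$. This gives the bounds on $\|\kappa\|_\infty$ and $\|\rho\|_\infty$, and in particular $|u_j|\le2\sqrt{y_j}$. Therefore $|f_j|\le2\nu/\sqrt m$ and $\|\kappa\|^2\le4mM\le m^2/\tau^2$. This proves \eqref{om1}.

W.o.p.\ $\max_j|\va_j^*\ve|\le C\sqrt L$, which is the first part of \eqref{om2}. Define $Z_0$ like $Z$, with $\overline{b_j}/|b_j|$ in place of $\vartheta_j$. It is an $m\times2$ matrix with i.i.d.\ $\mathcal N(0,1/m)$ entries, so $s_{\min}(Z_0)\ge3/4$ w.o.p. The two phases differ by at most $2|\va_j^*\vx|/|u_j|$, and thus $\|Z-Z_0\|^2\le CL^2M/m\le C/\tau^2$. Finally, deleting $m/L^2$ rows lowers $\|Z\vt\|^2$ by at most $C\|\vt\|^2/L$. This proves the second part.
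\end{proof}

\begin{lemma}\label{least}
Condition on $\cF$ and work on $\Omega_0$. Let $Q$ be $\cF$-measurable, with $|Q|\le m/L^2$ and $l=m-|Q|-2n+1\ge1$. Then, for every $\epsilon>0$,
\[
\PP(s_Q\le c\,\epsilon\,l/m)\le(C\epsilon)^l+Ce^{-cm}.
\]
\end{lemma}

\begin{proof}
Write $J_Q=[Z_Q,G_Q]$. Take an independent $(m-|Q|)\times2$ matrix $\Gamma$ with i.i.d.\ $\mathcal N(0,1/m)$ entries. Choose an orthogonal matrix $O$, depending only on $Z_Q$ and $\Gamma$, such that $OZ_Q=\Gamma M$ for some $2\times2$ matrix $M$. With probability at least $1-e^{-cm}$ we have $\|\Gamma\|\le2$, and then $s_{\min}(M)\ge1/4$ by \eqref{om2}. Hence $s_Q\ge s_{\min}([\Gamma,OG_Q])/4$. The last matrix has i.i.d.\ Gaussian entries, so Lemma \ref{known}(c) applies.
\end{proof}

The final lemma is not used in the proofs above. It explains the numbers $2n$ and $2n+1$ by dimension and degree arguments known from the classical problem \cite{BCE,Xu}.

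\begin{lemma}\label{count}
Consider noiseless data, with any $m\ge1$. Almost surely the following hold. If $m\le2n$, the solutions near $\vx$ form a manifold of dimension $2n-m$. If $m=2n$, there is a second solution in $\C^n$. If $m\ge2n+1$, then $\vx$ is the only solution.
\end{lemma}

\begin{proof}
The minors of the Jacobian at $\vx$ are polynomials in the $\va_j$. Their lowest-order parts are the minors of $\vh\mapsto(2\Re(\overline{b_j}\va_j^*\vh))_j$, which can be any real matrix. So the Jacobian has full rank almost surely, and the first claim follows.

For $m=2n$, the intensity map $\R^{2n}\to\R^{2n}$ is almost surely proper. It is not surjective, so its degree is zero. Hence the regular point $\vx$ is not alone in its fiber.

For each $\vz\ne\vx$, the equation $|\va_j^*\vz+b_j|^2=|\va_j^*\vx+b_j|^2$ is a nontrivial polynomial condition on $\va_j$. The semialgebraic set of all $(\vz,\va_1,\dots,\va_m)$ with $\vz\ne\vx$ that satisfy the $m$ equations has dimension at most $2n+2nm-m$. For $m\ge2n+1$, its projection to the space of measurement vectors is a null set.
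\end{proof}

\end{document}
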